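\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{{\cal U}}

\title{$K$ Users Caching the Sum of Two Files: Optimal Delivery for the Sahraei--Gastpar Placement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the two-file caching scheme of Sahraei and Gastpar, $K$ users with caches of size $M=m/K$ store nothing but pieces of $A\oplus B$. We find the optimal delivery rate for this placement, for every $K$, $m$ and demand, with a converse that covers nonlinear delivery. The worst case rate is strictly smaller than that of the original scheme whenever $2\le m\le K-2$, and it tends to $2/(1+M)$ instead of $2-M$. We then consider $N$ files and all linear placements whose caches jointly hold at most one file's worth of information. For $M\le1$, the optimal worst case rate in this class tends to $N-NM/(1+(N-1)M)$ as $K$ grows, and caching pieces of the sum of the files attains this limit.
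\end{abstract}

Coded caching \cite{mn} relieves a shared link at peak time by filling the memories of the users before their demands are known. When these memories hold uncoded pieces of the files, the best delivery rate is known exactly \cite{wtp,yma}. Small caches can do better by holding combinations of files \cite{cfl,sg,tc,gv}. Such a placement is usually designed together with one delivery strategy, and much less is known about whether that strategy makes full use of it.

A particularly simple coded placement is due to Sahraei and Gastpar \cite{sg}, who extended an idea of \cite{cfl}. They cut $A\oplus B$ into $\binom Km$ pieces and give each piece to a different set of $m$ users. Their tradeoff was later improved by Tian and Chen \cite{tc} with a different placement. The placement of \cite{sg}, however, has a property which is lost in that improvement: all the caches taken together are independent of $A$, and independent of $B$. A provider can therefore preload two titles before their release, without keys, and no coalition of users learns anything about either title on its own. This suggests a question which, to our knowledge, has not been asked. \emph{How much is a cache worth if it holds only pieces of the sum of the files?}

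We give two answers. Theorem \ref{thm:exact} determines the optimal rate for the placement of \cite{sg} for every demand. With many users, the delivery of \cite{sg} saves about $M$ in the worst case, whereas the optimal saving is $2M/(1+M)$. Theorem \ref{thm:limit} shows that, in the limit of many users, no linear placement that hides each file does better, even with keys. It holds for any number of files, an extension left open in \cite{sg}. It also gives the limiting price of bounding the total information in the caches, over a range that extends from the sum placement to the points of Tian and Chen.

Several of our tools have precedents. Sending parities of one file at a time, grouped by the users at whom they interfere, is the method of \cite{tc}. Generic matrices with nested zero patterns are used for multicast over combination networks in \cite{bpd}; see also \cite{sv}. The capacity results there concern nested or overlapping groups of receivers, while our groups are disjoint. Our second converse uses the Harder--Narasimhan filtration \cite{hn}, an inequality of Brascamp--Lieb type \cite{bcct} (see \cite{sun} for related entropy bounds in distributed computation), and a stability argument in the manner of \cite{be}. We prove the forms that we need.

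The setting is that of \cite{mn}. The files $W=(W_1,\dots,W_N)$ each consist of $F$ independent uniform symbols of a finite field, and entropies are measured in symbols. Each cache $Z_k$ has at most $MF$ symbols and the broadcast $X$ has at most $RF$ symbols. Our schemes make no errors. Our converses allow a vanishing error probability, so by Fano's inequality $H(W_d|X,Z_k)\le\epsilon F$ when user $k$ asks for $W_d$, where $\epsilon\to0$ as $F\to\infty$.

Section \ref{sec:ex} gives an example and Section \ref{sec:general} the general algorithm. Section \ref{sec:analysis} proves correctness, computes the rates and states the two theorems. Section \ref{sec:comparison} compares them with earlier work.

\section{Example 1}
\label{sec:ex}
Take the example of \cite{sg}, where $K=6$ and $M=\frac12$. Each file has $20$ parts, indexed by the $3$-subsets $T$ of the users, and user $k$ stores $A_T\oplus B_T$ for $T\ni k$. Users $1,2$ ask for $A$ and users $3,\dots,6$ ask for $B$. The delivery of \cite{sg} has $27$ messages. We use $25$.

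The indices containing both or neither of $1,2$ are served as in \cite{sg}, by the nine messages
\begin{gather*}
B_{123},\,B_{124},\,B_{125},\,B_{126},\,A_{345},\,A_{346},\,A_{356},\,A_{456},\\
B_{345}\oplus B_{346}\oplus B_{356}\oplus B_{456}.
\end{gather*}
For the other twelve indices, \cite{sg} sends every $A_T$ and six sums. We send neither file in full:
\begin{gather*}
A_{135},\,A_{146},\,A_{235},\,A_{246},\,B_{136},\,B_{145},\,B_{234},\,B_{256},\\
A_{134}\oplus A_{234},\qquad A_{156}\oplus A_{256},\\
A_{136}\oplus A_{236},\qquad A_{145}\oplus A_{245},\\
B_{134}\oplus B_{135}\oplus B_{146},\qquad B_{156}\oplus B_{135}\oplus B_{146},\\
B_{236}\oplus B_{235}\oplus B_{246},\qquad B_{245}\oplus B_{235}\oplus B_{246}.
\end{gather*}

User $1$ extracts $B_{135}$ and $B_{146}$ from its cache, and the fourth line gives it $B_{134}$ and $B_{156}$. It now knows $B_T$, and hence $A_T$, for the six indices containing $1$. The first three lines give the other six $A_T$. User $2$ proceeds likewise with the fifth line.

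A user $k\ge3$ obtains $B_T$ for its own six indices from its cache and the first three lines. For instance, user $3$ passes from $B_{234}$ to $A_{234}$, $A_{134}$ and $B_{134}$. Each such user then knows one of $B_{134},B_{156}$ and one of $B_{135},B_{146}$, so the fourth line reveals all four. The fifth line is used in the same way.

The rate is $\frac54$ instead of $\frac{27}{20}$. Theorem \ref{thm:exact} will show that it cannot be lowered and that this demand is a worst one.

\section{Formal Description of the Caching Algorithm}
\label{sec:general}
All parameters in this section are rational, and $F$ is chosen so that all sizes are integers. We write $[K]=\{1,\dots,K\}$.

\subsection{Placement Strategy}
Let $\pi$ be a probability distribution on the subsets $T$ of $[K]$, and let $\mu>0$. Split $W_d$ into subfiles $W_{d,T}$ of $\pi_TF$ symbols. For every $T\ni k$, user $k$ stores
\[
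C_T=\sum_{d=1}^N G_{d,T}W_{d,T},
\]
where $G_{d,T}$ is a $\mu\pi_TF\times\pi_TF$ matrix. If $\mu=1$, all these matrices are identities, so the caches hold pieces of $W_1+\dots+W_N$. Otherwise they are chosen in Lemma \ref{lem:correct}. We use two instances.

\emph{Placement I} is that of \cite{sg}. There are two files $A,B$, the field has characteristic two, $\mu=1$, and $\pi$ is uniform on the $m$-subsets, where $1\le m\le K-1$. Thus $M=m/K$.

\emph{Placement II} has $N$ files and the weights of decentralized caching \cite{mn2}, namely $\pi_T=\sigma^{|T|}(1-\sigma)^{K-|T|}$ with $\sigma=M/\mu\le1$.

\subsection{Delivery Strategy}
Let $P_d$ be the set of users who ask for $W_d$. Assume for now that no $P_d$ is empty. For each $d$:
\begin{enumerate}
\item Choose a number $r_d$ and give each of $r_dF$ columns a \emph{label} $S\subseteq[K]\setminus P_d$. Such a column is \emph{compatible} with the index $T$ if $T\setminus P_d\subseteq S$.
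\item Form an $F\times r_dF$ matrix $\Gamma_d$ with these columns. A column has free entries in the rows of the subfiles with which it is compatible, and zeros elsewhere.
\item Transmit the coset of $W_d$ modulo the column space of $\Gamma_d$.
\end{enumerate}
If every $\Gamma_d$ has full column rank, the rate is $N-\sum_dr_d$. The labels are specified in Section \ref{sec:rate}.

\section{Analysis}
\label{sec:analysis}
\subsection{Correctness}
A column is \emph{visible} to a user $k\in P_d$ if it belongs to $\Gamma_d$ or if its label contains $k$. Every other column is zero on all subfiles with $T\ni k$.

\begin{lemma}
\label{lem:correct}
Suppose that for each demand and each user $k$, the columns visible to $k$ can be assigned fractionally to compatible indices $T\ni k$, so that $T$ receives at most $\mu\pi_TF$ columns in total and at most $\pi_TF$ from each file. Then, over a large enough field, the matrices can be chosen so that every $\Gamma_d$ has full column rank and every user decodes. If $\mu=1$, any field with more than $K$ elements suffices.
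\end{lemma}
\begin{IEEEproof}
Two libraries with the same broadcast differ by vectors $\Gamma_dv_d$. The corresponding contents of cache $k$ differ by $(\sum_dG_{d,T}(\Gamma_dv_d)_T)_{T\ni k}$. This equals a matrix $\Lambda_k$ times the visible coordinates of $(v_1,\dots,v_N)$. Suppose $\Lambda_k$ has full column rank and $k\in P_d$. Then equal caches force $v_d=0$, so user $k$ decodes, and $\Gamma_d$ has full column rank.

The assignment is a flow with integer capacities, so we may take it to be integral. Set the columns of $\Gamma_d$ assigned to $T$ equal to distinct unit vectors within subfile $T$. Let the matrices $G_{1,T},\dots,G_{N,T}$ send all these vectors to distinct unit vectors. If $\mu=1$, we can keep $G_{d,T}=I$ by using different positions for different files. Now $\Lambda_k$ has full column rank, so one of its maximal minors is a nonzero polynomial in the free entries.

The product of these minors over all users and demands is nonzero at some point of a large field. If $\mu=1$, the demands can be treated separately, and each product has degree at most $K$ in every variable.
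\end{IEEEproof}

\subsection{Achievable Rate}
\label{sec:rate}
\subsubsection*{Placement I}
Let the users in $P$ ask for $A$ and those in $Q$ ask for $B$, where $|P|=L$ and $0<L<K$. For a uniformly random $m$-subset $T$, put
\[
x=\frac{|T\cap P|}{L},\qquad y=\frac{|T\cap Q|}{K-L},
\]
so that $\E x=\E y=M$. Define
\begin{align*}
\Phi(\theta)&=M+\E[\,y\,(\theta-x)^+],\\
\Psi(\eta)&=M+\E[\,x\,(\eta-y)^+].
\end{align*}
We claim that the rate $2-\alpha-\beta$ is achievable for all rational $\alpha,\beta\ge0$ such that
\begin{equation}
\alpha+\theta\beta\le\Phi(\theta),\quad \beta+\eta\alpha\le\Psi(\eta)\quad\forall\,\theta,\eta\in[0,1].
\label{eq:lp}
\end{equation}

Call $i=|T\cap P|$ the \emph{level} of $T$. It has probability $n_i=\binom Li\binom{K-L}{m-i}/\binom Km$, and we consider only levels with $n_i>0$. Write $x_i,y_i$ for the values of $x,y$ at level $i$. By \eqref{eq:lp} we have $\alpha,\beta\le M$. We can therefore split
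\[
\alpha=\sum_i\alpha_i,\quad\beta=\sum_i\beta_i
\]
with $0\le\alpha_i\le n_ix_i$ and $0\le\beta_i\le n_iy_i$, filling the $\alpha_i$ from the highest level down and the $\beta_i$ from the lowest level up. This gives two thresholds $j'$ and $j$:
\begin{align*}
\alpha_i&=n_ix_i\ \text{ for } i>j',&\alpha_i&=0\ \text{ for } i<j',\\
\beta_i&=n_iy_i\ \text{ for } i<j,&\beta_i&=0\ \text{ for } i>j.
\end{align*}
At level $i$, give $\Gamma_A$ a total of $\alpha_iF$ columns, divided evenly among the labels $S\subseteq Q$ of size $m-i$. Give $\Gamma_B$ a total of $\beta_iF$ columns, divided evenly among the labels $S\subseteq P$ of size $i$.

We check Lemma \ref{lem:correct} for $k\in P$, counting in units of $F$. The case $k\in Q$ is symmetric. The indices $T\ni k$ of level $i$ have room $n_ix_i$. The visible columns of level $i$ amount to $\alpha_i$ from $A$ and $x_i\beta_i$ from $B$. By \eqref{eq:lp} with $\theta=x_j$,
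\begin{equation}
\sum_ix_i\beta_i=x_j\beta-\sum_{i<j}n_iy_i(x_j-x_i)\le M-\alpha.
\label{eq:room}
\end{equation}

An index $T\ni k$ of level $i$ is compatible with an $A$-label of level $i$, and with a visible $B$-label of each level $i'\ge i$. The permutations that fix $k$ and preserve $P$ and $Q$ respect compatibility. They act transitively on the indices $T\ni k$ of a level, and on the visible labels of a given file and level. Hence any amount sent from one level to another can be spread evenly, and it suffices to assign levels to levels.

Assign all $A$-columns to their own level. Do the same with the visible $B$-columns of levels $i<j'$, which fit because $\alpha_i=0$ and $\beta_i\le n_i$. The remaining room is $M-\alpha-\sum_{i<j'}x_i\beta_i$, and it lies in levels at most $j'$. The visible $B$-columns of levels $i\ge j'$ may use all of it, and they fit by \eqref{eq:room}. This proves the claim.

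The functions $\Phi$ and $\Psi$ are piecewise linear, so \eqref{eq:lp} need only be imposed for $\theta\in\{0,\frac1L,\dots,1\}$ and $\eta\in\{0,\frac1{K-L},\dots,1\}$. Maximize $\alpha+\beta$ under these finitely many constraints. Since $(M,0)$ is feasible and $\alpha,\beta\le M$, a rational maximizer is automatically nonnegative. By linear programming duality, $(1,1)$ is a nonnegative combination of at most two normals of tight constraints. Either one of these normals is $(1,1)$, or they are $(1,\theta)$ and $(\eta,1)$. We thus achieve
\begin{equation}
R^*_K(m,L)=2-\min_{\theta\eta<1}\frac{(1-\eta)\Phi(\theta)+(1-\theta)\Psi(\eta)}{1-\theta\eta},
\label{eq:exact}
\end{equation}
where $\theta$ and $\eta$ range over the two finite sets above. If all users ask for the same file, rate $1$ suffices. Since $R_K^*(m,L)\ge2-\Phi(1)\ge1$, the worst case rate is
\[
R^*_K(m)=\max_{0<L<K}R^*_K(m,L).
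\]

\subsubsection*{Placement II}
Suppose that
\begin{equation}
0<M\le\mu,\qquad \mu(\mu-1)\le(N-1)M.
\label{eq:range}
\end{equation}
Let every $r_d$ equal $r=\mu\sigma/(1+(N-1)\sigma)$. The second condition in \eqref{eq:range} says that $r\le\sigma$. Give $\Gamma_d$ exactly $rF\Pr(T\setminus P_d=S)$ columns with label $S$, where $T\sim\pi$.

For user $k$, spread the visible columns of $\Gamma_d$ with label $S$ over the indices $T\ni k$ with $T\setminus P_d=S$, in proportion to $\pi_T$. If $k\in P_d$, the event $k\in T$ is independent of $T\setminus P_d$, so $T$ receives $(r/\sigma)\pi_TF$ columns. If $k\notin P_d$, it receives $r\pi_TF$ columns. Since $r\le r/\sigma\le1$ and $r/\sigma+(N-1)r=\mu$, Lemma \ref{lem:correct} applies. The rate $N-Nr$ equals
\begin{equation}
\rho(M,\mu)=N-\frac{NM\mu}{\mu+(N-1)M}.
\label{eq:rho}
\end{equation}
This does not depend on $K$. Demands that omit some files are therefore covered by adding $N$ virtual users, one asking for each file. Irrational pairs in \eqref{eq:range} are approached from below by rational ones.

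\subsection{Optimality}
\begin{theorem}
\label{thm:exact}
Let $1\le m\le K-1$ and $0<L<K$. Under Placement I, when $L$ users ask for $A$ and the others ask for $B$, the least rate of any delivery strategy, linear or not, is $R_K^*(m,L)$.
\end{theorem}
\begin{IEEEproof}
Only the converse remains. Let $C^i$ be the collection of the $C_T$ of level $i$, and $C^{>i}$ that of all higher levels. Put $b_i=H(C^i|X,A,C^{>i})$, so that $\sum_ib_i=H(B|X,A)$.

Each $C_T$ of level $i$ lies in exactly $i$ of the $L$ caches of $P$. Expand $H(Z_k|X,A)$ from the highest level down, and condition the term of level $i$ on all of $C^{>i}$. Shearer's inequality \cite{shearer} within each level then gives
\[
\frac1L\sum_{k\in P}H(Z_k|X,A)\ge\sum_ix_ib_i .
\]
For $k\in P$ we also have $MF\ge H(Z_k|X)\ge H(A|X)-\epsilon F+H(Z_k|X,A)$. Therefore
\begin{equation}
H(A|X)+\sum_ix_ib_i\le(M+\epsilon)F.
\label{eq:c1}
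\end{equation}
Next, a user $q\in Q$ decodes $B$. So for every level $j$,
\begin{align*}
\sum_{i\le j}b_i&=H(B|X,A,C^{>j})\le H(Z_q|C^{>j})+\epsilon F\\
&\le F\sum_{i\le j}n_iy_i+\epsilon F.
\end{align*}
The weights $(\theta-x_i)^+$ are nonincreasing in $i$ and lie in $[0,1]$. Summation by parts gives
\[
\sum_i(\theta-x_i)^+b_i\le(\Phi(\theta)-M+\epsilon)F.
\]
Adding this to \eqref{eq:c1} bounds $H(A|X)+\theta H(B|X,A)$. This is the first of the following inequalities, and the second follows by symmetry:
\begin{align*}
\theta H(A,B|X)+(1-\theta)H(A|X)&\le(\Phi(\theta)+2\epsilon)F,\\
\eta H(A,B|X)+(1-\eta)H(B|X)&\le(\Psi(\eta)+2\epsilon)F.
\end{align*}
Multiply them by $1-\eta$ and $1-\theta$ and add. Since $H(A|X)+H(B|X)\ge H(A,B|X)$, the left side is at least $(1-\theta\eta)H(A,B|X)$. Finally, $H(A,B|X)\ge(2-R)F$.
\end{IEEEproof}

We now let the placement vary. Call it \emph{linear} if the caches are linear functions of the files and of an independent uniform key of any length. The delivery remains arbitrary. Define the \emph{joint content} of a placement as $I(W;Z_1,\dots,Z_K)/F$. Let $R_K(M,\mu)$ be the infimum of the worst case rates of linear placements with cache size $M$ and joint content at most $\mu$.

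\begin{theorem}
\label{thm:limit}
Let $K\ge N\ge2$ and let $(M,\mu)$ satisfy \eqref{eq:range}. Then
\[
0\le\rho(M,\mu)-R_K(M,\mu)\le2N\sqrt{\frac{M(N+1+(N-1)M)}{\lfloor K/N\rfloor}}.
\]
\end{theorem}
The left inequality holds because Placement II has joint content at most $\mu$. The right one is proved in Appendix A.

If the caches are jointly independent of any $N-1$ files, the joint content is at most $1$. Placement II with $\mu=1$ has this independence. Hence, for $M\le1$, the optimal rate among linear placements that hide any $N-1$ files tends to
\[
N-\frac{NM}{1+(N-1)M},
\]
whether or not keys are allowed. For two files this is $2/(1+M)$.

\section{Comparison with the State of the Art}
\label{sec:comparison}
The best delivery we know of for Placement I in the literature is that of \cite{sg}. It spends $n_i(2-x_i)$ on the levels on one side of a threshold and $n_i(2-y_i)$ on the others. With the best threshold, its rate is
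\[
\hat R_K(m,L)=2-\E\max(x,y).
\]
Let $\hat R_K(m)$ be the maximum over $0<L<K$. The next proposition is proved in Appendix B.

\begin{proposition}
\label{prop:compare}
We have $R_K^*(m,L)<\hat R_K(m,L)$ if and only if both $m$ and $L$ lie in $\{2,\dots,K-2\}$. In the worst case, $R_K^*(m)<\hat R_K(m)$ if and only if $2\le m\le K-2$. Moreover,
\[
R_K^*(m)\le2-\frac{2m(K-1)}{K(K+m-2)}\le\frac2{1+M}.
\]
If $K\to\infty$ and $m/K\to M$, then $R^*_K(m)\to\frac2{1+M}$, while $\hat R_K(m)\to2-M$.
\end{proposition}

For $K=6$ and $m=3$, formula \eqref{eq:exact} gives $\frac65,\frac54,\frac{31}{25}$ at $L=1,2,3$. For $K=10$, the corner point $(\frac3{10},\frac{63}{40})$ of \cite{sg} becomes $(\frac3{10},\frac{157}{105})$. The rate drops from $1.575$ to about $1.495$ with the same caches.

We do not claim a new point of the unrestricted tradeoff. In the last example, memory sharing between two points of \cite{tc} gives $\frac{97}{65}\approx1.492$. Nearly all of the gap between \cite{sg} and \cite{tc} at this point is thus due to the delivery, and can be closed while each file stays hidden. Unlike \cite{sg} and Example 1, our general scheme uses an extension field and may need a finer division of the files.

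\subsection{Minimum Joint Content of the Tian--Chen Points}
Tian and Chen \cite{tc} achieve, for $K\ge N$ and $t=0,\dots,K$,
\[
(M,R)=\left(\frac{t((N-1)t+K-N)}{K(K-1)},\ \frac{N(K-t)}K\right).
\]
As $K\to\infty$ with $t/K\to\tau\in(0,1)$, these points tend to $(\tau+(N-1)\tau^2,\,N(1-\tau))$. This is the point $(M,\rho(M,\mu))$ for $\mu=1+(N-1)\tau$, which lies on the boundary of \eqref{eq:range}. Since $\rho$ is strictly decreasing in $\mu$, Theorem \ref{thm:limit} shows that $1+(N-1)\tau$ is the least joint content with which linear placements can reach this point as $K\to\infty$. Formula \eqref{eq:rho} therefore joins the sum placement, at $\mu=1$, to the Tian--Chen curve.

\section{Conclusion}
We determined the optimal delivery for the placement of Sahraei and Gastpar. We also showed that, with many users, caching pieces of the sum is optimal among linear placements that hide any $N-1$ files. Three questions remain open: the best such placement for a fixed $K$, the effect of nonlinear placement, and the tradeoff for joint content beyond the range \eqref{eq:range}.

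\section*{Appendix A}
We prove the converse in Theorem \ref{thm:limit}. Keep only $N\kappa$ users, where $\kappa=\lfloor K/N\rfloor$, and so assume $K=N\kappa$. We may also assume $R\le N$.

Regard $Z_k$ as a space of linear forms in the files and the key, and let $\U=\sum_kZ_k$. A subspace $V\subseteq\U$ also denotes the values of its forms. Thus $H(V)=\dim V$ and $I(V;V')=\dim(V\cap V')$. We first construct subspaces $V_t$ that play the role of ``the symbols cached by at least a fraction $t$ of the users''.

\subsection*{A chain of subspaces}
Call a function $g$ on subspaces \emph{admissible} if $g(0)=0$,
\[
g(V)+g(V')\le g(V\cap V')+g(V+V'),
\]
and $0\le g(V')-g(V)\le\dim(V'/V)$ whenever $V\subseteq V'$. For a set $P$ of users, the function
\[
g_P(V)=\frac1{|P|}\sum_{k\in P}\dim(Z_k\cap V)
\]
is admissible. So is $I(V;Y)=\dim V-H(V|Y)$, for any random variable $Y$.

For $t\ge0$, the maximizers of $G=g-t\dim$ are closed under sums. Let $V_t[g]$ be the largest one. If $G'=g'-t'\dim$ is another such function, then
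\begin{equation}
G'-G\text{ nondecreasing}\ \Longrightarrow\ V_t[g]\subseteq V_{t'}[g'].
\label{eq:mono}
\end{equation}
Indeed, call the two spaces $V$ and $V'$. Then $G'(V+V')-G'(V')\ge G'(V)-G'(V\cap V')\ge G(V)-G(V\cap V')\ge0$, so $V+V'$ maximizes $G'$.

In particular, $V_t[g]$ decreases from $\U$ at $t=0$ to $0$ for $t>1$. Its values form a chain $0=U_0\subset\dots\subset U_\ell=\U$. Let $t_j$ be the largest $t$ with $V_t[g]=U_j$. We call $1\ge t_1>\dots>t_\ell\ge0$ the \emph{slopes}. By continuity, both $U_j$ and $U_{j-1}$ are maximizers at $t_j$. Hence, for $V\supseteq U_{j-1}$,
\begin{equation}
g(V)-g(U_{j-1})\le t_j\dim(V/U_{j-1}),
\label{eq:slope}
\end{equation}
with equality for $V=U_j$. For any function $h$ with $h(0)=0$,
\begin{equation}
\int_0^1h(V_t[g])\,dt=\sum_jt_j\,[h(U_j)-h(U_{j-1})].
\label{eq:int}
\end{equation}
From now on write $V_t^P=V_t[g_P]$, $g=g_{[K]}$ and $V_t=V_t[g]$. By \eqref{eq:slope} and \eqref{eq:int},
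\begin{equation}
g(V_\theta)=\int_0^1\dim(V_t\cap V_\theta)\,dt.
\label{eq:mass}
\end{equation}
Taking $\theta=0$ gives $\int_0^1\dim V_t\,dt\le MF$.

The next lemma replaces Shearer's inequality.

\begin{lemma}
\label{lem:bl}
For every admissible $h$,
\[
\frac1{|P|}\sum_{k\in P}h(Z_k)\le\int_0^1h(V^P_t)\,dt.
\]
\end{lemma}
\begin{IEEEproof}
Let $U_j$ and $t_j$ be the chain and slopes of $g_P$, and fix $j$. The function $h-h(U_{j-1})$ is admissible on $U_j/U_{j-1}$. Let its chain be $U_{j-1}=D_0\subset\dots\subset D_n=U_j$, with slopes $\lambda_1>\dots>\lambda_n$, and put $\lambda_{n+1}=0$. For any subspace $Z$, admissibility and \eqref{eq:slope} give
\begin{align*}
&h(Z\cap D_i)-h(Z\cap D_{i-1})\\
&\qquad\le h((Z\cap D_i)+D_{i-1})-h(D_{i-1})\\
&\qquad\le\lambda_i[\dim(Z\cap D_i)-\dim(Z\cap D_{i-1})].
\end{align*}
Sum over $i$, average over the caches in $P$, and sum by parts:
\begin{align*}
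&\frac1{|P|}\sum_{k\in P}[h(Z_k\cap U_j)-h(Z_k\cap U_{j-1})]\\
&\qquad\le\sum_i(\lambda_i-\lambda_{i+1})[g_P(D_i)-g_P(D_0)]\\
&\qquad\le t_j\sum_i(\lambda_i-\lambda_{i+1})\dim(D_i/D_0)\\
&\qquad=t_j[h(U_j)-h(U_{j-1})].
\end{align*}
The last two steps use \eqref{eq:slope} for $g_P$ and its equality case for $h$. Now sum over $j$ and apply \eqref{eq:int}.
\end{IEEEproof}

\subsection*{One chain for all groups}
The chain in Lemma \ref{lem:bl} depends on $P$. To replace it by $V_t$, define
\[
\delta_P(t)=[g_P(V^P_t)-t\dim V^P_t]-[g_P(V_t)-t\dim V_t]\ge0
\]
and $\Delta_P=\int_0^1\delta_P(t)\,dt$.

\begin{lemma}
\label{lem:transfer}
For every $P$, every random variable $Y$ and every $s>0$,
\[
\frac1{|P|}\sum_{k\in P}I(Z_k;Y)\le\int_0^1I(V_t;Y)\,dt+sH(Y)+\frac{\Delta_P}s.
\]
If $P$ is a uniformly random $\kappa$-subset of $[K]$, then $\E\Delta_P\le MF/\kappa$.
\end{lemma}
\begin{IEEEproof}
Let $G=g_P-t\dim$ and $V'=V^P_{t+s}$. Since $V'$ maximizes $G-s\dim$,
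\begin{align*}
\delta_P(t)&\ge G(V_t+V')-G(V_t)\ge G(V')-G(V_t\cap V')\\
&\ge s\dim(V'/(V_t\cap V')).
\end{align*}
Hence $I(V^P_{t+s};Y)\le I(V_t;Y)+\delta_P(t)/s$. Apply Lemma \ref{lem:bl} to $h=I(\,\cdot\,;Y)$, bounding the integrand by $H(Y)$ on $[0,s]$ and by the last inequality elsewhere. This gives the first claim.

For the second, draw $k$ uniformly from $[K]$, independently of $P$. Let $P'=P$ if $k\in P$. Otherwise obtain $P'$ by replacing a uniformly chosen member of $P$ with $k$. By symmetry, $P'$ is a uniform $\kappa$-subset and $k$ is uniform in $P'$. The function $g_P-g_{P'}+\frac1\kappa\dim$ is nondecreasing, so $V^{P'}_{t+1/\kappa}\subseteq V^P_t$ by \eqref{eq:mono}.

Put $\gamma(t)=\E\,g_P(V^P_t)$, which lies in $[0,MF]$. Then
\[
\E\,g(V^P_t)=\E\dim(Z_k\cap V^P_t)\ge\gamma(t+1/\kappa).
\]
We also have $\E\,g_P(V_t)=g(V_t)$ and $g(V_t)-t\dim V_t\ge g(V^P_t)-t\dim V^P_t$. Together these give $\E\,\delta_P(t)\le\gamma(t)-\gamma(t+1/\kappa)$. The integral of the right side over $[0,1]$ is at most $MF/\kappa$.
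\end{IEEEproof}

\subsection*{Proof of Theorem \ref{thm:limit}}
By Lemma \ref{lem:transfer}, some partition into $\kappa$-sets $P_1,\dots,P_N$ has $\sum_d\Delta_{P_d}\le NMF/\kappa$. Let $X$ be the broadcast when the users in $P_d$ ask for $W_d$. Put $V_\infty=0$, and for $\theta\in[0,1]\cup\{\infty\}$ define $\bar\theta=\min(\theta,1)$ and
\begin{gather*}
u(\theta)=I(\U;X|V_\theta),\qquad v(\theta)=I(\U;W|V_\theta),\\
e(\theta)=\sum_dH(W_d|X,V_\theta).
\end{gather*}
Since $I(W;X|V_\theta)\le u(\theta)+H(W|\U)$, we have
\begin{equation}
e(\theta)\ge H(W|X,V_\theta)\ge v(\theta)-u(\theta).
\label{eq:e}
\end{equation}

Let $Y_d=(X,W_d,V_\theta)$, so that $H(Y_d)\le(N+1)F+\dim V_\theta$. For $k\in P_d$, decodability gives
\[
I(Z_k;Y_d)\ge\dim(Z_k\cap V_\theta)+H(W_d|X,V_\theta)-\epsilon F.
\]
On the other hand, $I(V_t;Y_d)-\dim(V_t\cap V_\theta)$ is zero for $t\ge\theta$. For $t<\theta$, the chain rule shows that it equals
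\[
u(\theta)-u(t)+H(W_d|X,V_\theta)-H(W_d|X,V_t).
\]
Apply Lemma \ref{lem:transfer} to $(P_d,Y_d)$ and sum over $d$. The intersection terms cancel by \eqref{eq:mass}, because $\sum_dg_{P_d}=Ng$. What remains is
\[
e(\theta)\le\int_0^{\bar\theta}\!\big[N(u(\theta)-u(t))+e(\theta)-e(t)\big]dt+\zeta(\theta),
\]
where
\[
\zeta(\theta)=Ns\dim V_\theta+NF\Big((N+1)s+\frac M{\kappa s}+\epsilon\Big).
\]
Move the terms in $e$ to the left, where their coefficients are nonnegative, and apply \eqref{eq:e}. With $a(t)=1+(N-1)t$, we obtain
\begin{multline}
(1-\bar\theta)v(\theta)+\int_0^{\bar\theta}v(t)\,dt\\
\le a(\bar\theta)u(\theta)-(N-1)\int_0^{\bar\theta}u(t)\,dt+\zeta(\theta).
\label{eq:theta}
\end{multline}

Average \eqref{eq:theta} over a random $\theta$ with density $(N-1)/a(\theta)^2$ on $[0,1]$ and mass $1/N$ at $\infty$. For this distribution $\Pr(\theta>t)=1/a(t)$ on $[0,1]$. For $t\in[0,1]$, the coefficient of $u(t)$ is therefore zero, and that of $v(t)$ is
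\[
\frac{(N-1)(1-t)}{a(t)^2}+\frac1{a(t)}=\frac N{a(t)^2},
\]
which has integral $1$. The coefficient of $u(\infty)=I(\U;X)$ is $1$. Since $v(t)=I(\U;W)-I(V_t;W)$, it follows that
\[
I(\U;W)-I(\U;X)\le\int_0^1\frac{N\,I(V_t;W)}{a(t)^2}\,dt+\E\zeta.
\]

The function $I(V_t;W)$ is at most $\mu F$, and its integral is at most $\int_0^1\dim V_t\,dt\le MF$. The weight $N/a(t)^2$ is decreasing, so the integral above is at most
\[
\mu F\int_0^{M/\mu}\frac{N\,dt}{a(t)^2}=(N-\rho(M,\mu))F.
\]
The density of $\theta$ is at most $N-1$, so $\E\dim V_\theta\le(N-1)MF$. Finally, every file is requested, and hence
\begin{align*}
RF&\ge I(\U;X)+I(W;X|\U)\\
&\ge I(\U;X)+NF-I(\U;W)-N\epsilon F.
\end{align*}
Combining these bounds gives
\[
R\ge\rho(M,\mu)-Ns\big(N+1+(N-1)M\big)-\frac{NM}{\kappa s}-2N\epsilon.
\]
Let $\epsilon\to0$ and optimize over $s$. \hfill\IEEEQED

\section*{Appendix B}
\begin{IEEEproof}[Proof of Proposition \ref{prop:compare}]
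Put $\xi=\frac{m-1}{K-1}$. Then $\E[xy]=M\xi$, so
\[
\Phi(1)=\E[x+y-xy]=M(2-\xi)
\]
does not depend on $L$. Call a level \emph{mixed} if $0<x_i<1$ and $0<y_i<1$. A mixed level exists exactly when $m,L\in\{2,\dots,K-2\}$.

If no level is mixed, then $\max(x,y)=x+y-xy$. Thus $\hat R_K(m,L)=2-\Phi(1)\le R^*_K(m,L)$, and equality holds by Theorem \ref{thm:exact}.

If some level is mixed, note that $xy<1$ because $m<K$, and take
\[
\alpha=\E\,\frac{x(1-y)}{1-xy},\qquad\beta=\E\,\frac{y(1-x)}{1-xy}.
\]
Then $\alpha+\theta\beta=\E\big[x+(\theta-x)\frac{y(1-x)}{1-xy}\big]\le\Phi(\theta)$, and symmetrically for $\Psi$. So \eqref{eq:lp} holds. The sum of the two fractions equals
\[
x+\frac{y(1-x)^2}{1-xy}=y+\frac{x(1-y)^2}{1-xy}.
\]
This is at least $\max(x,y)$, and strictly larger on a mixed level. Hence $R^*_K(m,L)<\hat R_K(m,L)$.

For the worst case with $2\le m\le K-2$, it remains to consider $L\in\{1,K-1\}$. There $R^*_K(m,L)=2-\Phi(1)$. This is less than $\hat R_K(m,2)$, because for $L=2$ there is a mixed level, on which $\max(x,y)<x+y-xy$.

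Next, for every $L$,
\begin{align*}
\Phi(\theta)&\ge M+(\E[y(\theta-x)])^+\\
&=M(1+(\theta-\xi)^+)\ge M\frac{1+\theta}{1+\xi},
\end{align*}
and likewise for $\Psi$. So $\alpha=\beta=M/(1+\xi)$ satisfies \eqref{eq:lp}. Together with $\xi\le M$, this gives both upper bounds on $R_K^*(m)$.

Placement I is linear and has joint content $1$. Theorem \ref{thm:limit} therefore gives $R^*_K(m)\ge\frac2{1+M}-O(K^{-1/2})$. Finally, $\E\max(x,y)=M+\frac12\E|x-y|$. For $L=\lfloor K/2\rfloor$, the variables $x$ and $y$ have the same mean and variances $O(1/K)$. Hence $\hat R_K(m)\to2-M$.
\end{IEEEproof}

\end{document}
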